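\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\wn}[1]{\|#1\|_{\lambda}}

\title{Undirected Switching Can Destabilize Tracking-Based Nash Equilibrium Seeking in Arbitrarily Weakly Coupled Aggregative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm of Liu and Huang finds the Nash equilibrium of a strongly monotone aggregative game over a jointly connected and weight-balanced network if its gradient gain $\delta$ is small. We determine how far this restriction can be relaxed. Our example is the potential game in which each of $N$ players tries to match $\varepsilon$ times the average action. For $0<\varepsilon\le1/2$, the algorithm converges on every fixed connected undirected graph, whatever the gains. Yet for all large $N$ it diverges on a periodic sequence of matchings, with connectivity window $T$ and dwell time $\tau\le T/4$, at a gain of order $\min\{1,\beta\tau\}/(\varepsilon N^2T)$, where $\beta$ is the consensus gain. A convergence theorem for general games shows that this order is sharp. For the same game with any nonzero $\varepsilon<1$, the algorithm converges for all $N$ on all jointly connected and weight-balanced networks of degree at most $d$ if and only if $2\varepsilon\beta d(1/\alpha+1/\delta)\le(1-\varepsilon)^2$, where $\alpha$ is the filter gain.
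\end{abstract}

\section{Introduction}
In an aggregative game, players can seek the Nash equilibrium (NE) by following their own gradients while tracking the aggregate over a network. Algorithms of this type were analyzed on static networks in \cite{deng,liang,carnevale} and on time-varying networks in \cite{koshal,belgioioso}. Using the tracker of \cite{kia}, Liu and Huang \cite{liu} obtained exponential convergence over jointly connected and weight-balanced networks, and they later admitted constrained actions \cite{liu2}.

The theorem of \cite{liu} requires the gradient gain $\delta$ to lie below a threshold. That threshold comes from a converse Lyapunov function, so its dependence on the network is not visible. Nor is it clear that a threshold is needed for benign games. When the players barely influence each other and all links are bidirectional, one might expect every gain to work. Tight bounds are known for plain averaging over switching networks \cite{nedic}, and periodic digraphs can destroy the linear speedup of stochastic Push-Pull \cite{wang}. We are not aware of an earlier necessary condition on the gains of the algorithm of \cite{liu}.

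We study these questions through a scalar game $\Gamma_\varepsilon$ with coupling strength $\varepsilon$. Below, $N$ is the number of players, $T$ is the connectivity window, $\tau\le T/4$ is the dwell time, and $\alpha,\beta$ are the gains of the tracker. The contributions are the following.
\begin{enumerate}[(i)]
\item For $0<\varepsilon\le1/2$, all gains work for $\Gamma_\varepsilon$ on every fixed connected undirected graph. For large $N$, however, a periodic sequence of matchings causes divergence at a gain of order $\min\{1,\beta\tau\}/(\varepsilon N^2T)$ (Theorem~\ref{thm:main}).
\item This order is optimal. For fixed game constants and large $N$, the best threshold in the theorem of \cite{liu} has order $\min\{1,\beta\tau\}/(N^2T)$. For weakly coupled games we also find its dependence on the game constants (Theorem~\ref{thm:suff} and Corollary~\ref{cor}).
\item For $\Gamma_\varepsilon$ we find exactly the gains that work for all $N$ under a degree bound (Theorem~\ref{thm:exact}). If $\varepsilon<0$, all gains do. If $0<\varepsilon<1$, the gain $\delta$ must be \emph{large}.
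\item Without a degree bound, and for $0<\varepsilon<1$, no stable strictly proper linear action rule that is common to the players and independent of $N$ repairs the algorithm (Theorem~\ref{thm:any}).
\end{enumerate}

The examples use the pairings of a round-robin tournament. These pairings rotate one disagreement mode at a speed of order $1/N$, while damping it at a rate of order only $1/N^2$. Players who imitate the aggregate with a lag feed energy into the rotation.

Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:main} states and proves the results, and Section~\ref{sec:con} concludes.

\textbf{Notation} The Euclidean norm and its induced matrix norm are $\|\cdot\|$. Bold letters stack the variables of all players. We write $P_n=\frac1N\bm1\bm1^T\otimes I_n$ and $P_n^\perp=I-P_n$. The imaginary unit is $\ii$, and $(g*s)(t)=\int_0^\infty g(r)s(t-r)\,dr$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants, which may change from line to line.

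\section{Preliminaries}\label{sec:pre}
\subsection{Game theory}
Player $i\in\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\mathbb R^n$ and has the cost $f_i(\bm x)=\bar f_i(x_i,\check\sigma(\bm x))$, where $\check\sigma(\bm x)=\frac1N\sum_j\phi_j(x_j)$. The maps $\bar f_i$ and $\phi_i:\mathbb R^n\to\mathbb R^n$ are continuously differentiable. Put
\[
J_i(x_i,s_i)=\nabla_1\bar f_i(x_i,s_i)+\tfrac1N\nabla\phi_i(x_i)\nabla_2\bar f_i(x_i,s_i).
\]
Let $\mathbf F(\bm x,\bm s)$ and $\phi(\bm x)$ stack the $J_i$ and the $\phi_i$. The pseudo-gradient is $F(\bm x)=\mathbf F(\bm x,P_n\phi(\bm x))$.

\begin{assumption}\label{as:game}
$F$ is $\mu$-strongly monotone, $\mathbf F$ is $\hat\theta$-Lipschitz in $\bm s$, and $\|\partial\phi/\partial\bm x\|\le l$, where $\mu,\hat\theta,l>0$.
\end{assumption}

The NE $\bm x^*$ is then the unique zero of $F$. We call $\kappa=\hat\theta l/\mu$ the coupling ratio. Reference \cite{liu} assumes in addition that $F$ is Lipschitz, which holds in all our examples.

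For a nonzero $\varepsilon<1$, let $\Gamma_\varepsilon$ be the game with $n=1$, $\phi_i(x_i)=x_i$ and
\[
\bar f_i(x_i,s)=\frac{N}{2(N-\varepsilon)}\,(x_i-\varepsilon s-x_i^0)^2,
\]
where the $x_i^0$ are private constants. It is a quadratic version of the guessing game of \cite{nagel}. The normalization gives $J_i=x_i-\varepsilon s_i-x_i^0$. The Jacobian of $F$ is the symmetric positive definite matrix $I-\varepsilon P_1$, so $\Gamma_\varepsilon$ is a potential game satisfying Assumption~\ref{as:game}.

\subsection{Graph theory}
A network is a piecewise constant digraph with unit weights and edge set $\mathcal E(t)$. Player $i$ hears player $j$ when $(j,i)\in\mathcal E(t)$, and the number of such $j$ is the degree of $i$. The Laplacian is defined by $(\Lap(t)\bm y)_i=\sum_{j:(j,i)\in\mathcal E(t)}(y_i-y_j)$, also for vector-valued $y_i$.

\begin{assumption}\label{as:net}
Switching instants are at least $\tau>0$ apart. Every graph is weight-balanced. For some $T\ge4\tau$, the union of the graphs over each interval $[t,t+T)$ is connected.
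\end{assumption}

This is the network assumption of \cite{liu}, since $T$ can always be enlarged. We denote the class of these networks by $\mathbb G(N,T,\tau)$ and put
\[
b=\min\{1,\beta\tau\},\qquad \Lambda=N^2T/b,
\]
where $\beta>0$ is the consensus gain introduced below. Balance gives $\bm1^T\Lap=0$ and $2\bm y^T\Lap\bm y=\sum_{(j,i)\in\mathcal E}(y_i-y_j)^2$.

\begin{remark}\label{rem:window}
Every graph that occurs in $[t+\tau,t+\tau+T)$ is active for a time at least $\tau$ within $[t,t+2T]$. Hence the graphs that are active for that long in $[t,t+2T]$ have a connected union.
\end{remark}

\section{Main Result}\label{sec:main}
The algorithm of \cite{liu}, with gains $\delta,\alpha,\beta>0$, is
\begin{equation}\label{alg}
\begin{aligned}
\dot{\bm x}&=-\delta\mathbf F(\bm x,\bm s),\\
\dot{\bm s}&=-\alpha(\bm s-\phi(\bm x))-\beta\Lap(t)\bm s-\bm\nu,\\
\dot{\bm\nu}&=\alpha\beta\Lap(t)\bm s .
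\end{aligned}
\end{equation}
A solution is \emph{admissible} if $\sum_i\nu_i(0)=0$. We say that \eqref{alg} \emph{converges} if every admissible solution tends exponentially to $(\bm x^*,P_n\phi(\bm x^*),\alpha P_n^\perp\phi(\bm x^*))$. It \emph{diverges} if $\bm x$ is unbounded along some admissible solution.

In the variables $\bm q=-\bm\nu/\alpha$ and $\bm u=\bm s-\bm q$, the tracker reads
\begin{equation}\label{tracker}
\dot{\bm u}=\alpha(\phi(\bm x)-\bm u),\quad \dot{\bm q}=-\beta\Lap(t)\bm s,\quad \bm s=\bm q+\bm u .
\end{equation}
Admissible solutions satisfy $P_n\bm q\equiv0$. We write $\bm v=\dot{\bm u}$.

\subsection{A sufficient gain}
We begin with the benchmark that the examples will match.

\begin{lemma}\label{lem:mix}
On a network in $\mathbb G(N,T,\tau)$, every zero-sum solution of $\dot{\bm y}=-\beta\Lap(t)\bm y$ satisfies
\[
\|\bm y(t)\|\le e^{1/9}e^{-2(t-t_0)/(9\Lambda)}\|\bm y(t_0)\|,\qquad t\ge t_0 .
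\]
\end{lemma}
\begin{proof}
It suffices to treat scalar $y_i$. For a convex $C^1$ function $\varphi$, balance gives
\begin{equation}\label{breg}
\frac{d}{dt}\sum_i\varphi(y_i)=-\beta\sum_{(j,i)\in\mathcal E(t)}B_{ji},
\end{equation}
where $B_{ji}=\varphi(y_j)-\varphi(y_i)-\varphi'(y_i)(y_j-y_i)\ge0$. By approximation,
\[
H(c,t)=\sum_i(y_i(t_0)-c)_+-\sum_i(y_i(t)-c)_+
\]
is nonnegative and nondecreasing in $t\ge t_0$. Moreover, $2\int_{\mathbb R}H(c,t)\,dc=\|\bm y(t_0)\|^2-\|\bm y(t)\|^2$.

Let $c_1<c_2$ be consecutive values among the $y_i(t_0)$, and put $\ell=c_2-c_1$. We claim that
\begin{equation}\label{gap}
\int_{c_1}^{c_2}H(c,t_0+2T)\,dc\ge b\ell^2/9 .
\end{equation}
Suppose first that some $y_i(t)$, with $t\in[t_0,t_0+2T]$, lies in the middle third of $[c_1,c_2]$. On $[c_1,c_2]$ the function $H(\cdot,t)$ is concave and nonnegative, and its slope drops by at least $1$ at $y_i(t)$. It therefore dominates the tent function with that drop, whose area is $(y_i(t)-c_1)(c_2-y_i(t))/2\ge\ell^2/9$.

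Otherwise, the sets of players above and below the middle third stay fixed. By Remark~\ref{rem:window} and balance, they are joined by an edge in each direction for a time at least $\tau$. Take $\varphi(y)=\int_{c_1}^{c_2}(y-c)_+dc$. Both edges have $B_{ji}\ge\ell^2/18$, so \eqref{breg} gives \eqref{gap}.

The path on $N$ nodes has algebraic connectivity $4\sin^2(\pi/2N)\ge4/N^2$. Thus the squared gaps $\ell^2$ sum to at least $4\|\bm y(t_0)\|^2/N^2$, and
\[
\|\bm y(t_0+2T)\|^2\le\Big(1-\frac{8b}{9N^2}\Big)\|\bm y(t_0)\|^2 .
\]
Iterate this inequality and use that $\|\bm y\|$ is nonincreasing.
\end{proof}

\begin{theorem}\label{thm:suff}
Under Assumptions~\ref{as:game} and \ref{as:net}, algorithm \eqref{alg} converges if
\begin{equation}\label{suff}
44\,\delta\hat\theta l\,(1+\kappa)(\Lambda+1/\alpha)<1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\lambda=\min\{\delta\mu/2,\alpha/2,1/(9\Lambda)\}$. Take $t_1$ in the interval of existence of a maximal admissible solution, and put $\wn{w}^2=\int_0^{t_1}e^{2\lambda t}\|w\|^2dt$. Below, $c$ denotes constants that do not depend on $t_1$.

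Let $\bar{\bm x}=\bm x-\bm x^*$, $\bm y=P_n^\perp\bm s$ and $\bm e=\mathbf F(\bm x,\bm s)-F(\bm x)$. By \eqref{tracker},
\[
\dot{\bm y}=-\beta\Lap\bm y+P_n^\perp\bm v,\qquad
\dot{\bm v}=-\alpha\bm v+\alpha\tfrac{d}{dt}\phi(\bm x),
\]
and $\bm s-P_n\phi(\bm x)=\bm y-P_n\bm v/\alpha$. Lemma~\ref{lem:mix} and Young's convolution inequality give
\begin{equation}\label{gains}
\begin{gathered}
\wn{\bm y}\le11\Lambda\wn{P_n^\perp\bm v}+c,\quad
\wn{\bm v}\le2l\wn{\dot{\bm x}}+c,\\
\wn{\bm e}\le\hat\theta(11\Lambda+1/\alpha)\wn{\bm v}+c .
\end{gathered}
\end{equation}
Strong monotonicity gives $\frac d{dt}\|\bar{\bm x}\|\le-\delta\mu\|\bar{\bm x}\|+\delta\|\bm e\|$ almost everywhere. Hence $\wn{\bar{\bm x}}\le(2/\mu)\wn{\bm e}+c$.

To bound $\dot{\bm x}$, let $\Psi(\bm x)=\sum_i[f_i(x_i,\bm x_{-i}^*)-f_i(\bm x^*)]$. This function is $\mu$-strongly convex with minimum $0$, so $\|\nabla\Psi\|^2\ge2\mu\Psi$. Also $\nabla\Psi(\bm x)=\mathbf F(\bm x,\bm s')$ with $s_i'=\check\sigma(x_i,\bm x_{-i}^*)$. Thus $\bm r=F-\nabla\Psi$ satisfies
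\[
\|\bm r\|\le\hat\theta\|(P_n-I/N)(\phi(\bm x)-\phi(\bm x^*))\|\le\hat\theta l\|\bar{\bm x}\| .
\]
Since $\dot{\bm x}+\delta\nabla\Psi=-\delta(\bm r+\bm e)$,
\[
\|\dot{\bm x}\|^2+2\delta(\dot\Psi+2\lambda\Psi)\le\delta^2\|\bm r+\bm e\|^2 .
\]
Multiplying by $e^{2\lambda t}$ and integrating, we obtain $\wn{\dot{\bm x}}\le\delta(1+2\kappa)\wn{\bm e}+c$.

The product of the gains around the loop $\bm e\to\dot{\bm x}\to\bm v\to\bm e$ is at most the left side of \eqref{suff}. These three norms are therefore bounded uniformly in $t_1$. By variation of constants and the Cauchy--Schwarz inequality, $e^{\lambda t}\bar{\bm x}$, $e^{\lambda t}\bm v$ and $e^{\lambda t}\bm y$ are bounded. Finally, $\bm u=\phi(\bm x)-\bm v/\alpha$, $\bm s=\bm y+P_n\bm u$ and $\bm\nu=\alpha(\bm u-\bm s)$. So the solution is global and converges as claimed.
\end{proof}

\begin{remark}
Charging the loss of variance to the gaps between sorted values is the idea of \cite[Lemmas~4 and 5]{nedic}. Lemma~\ref{lem:mix} adapts it to continuous time and arbitrary degrees. The estimate of $\dot{\bm x}$ is the classical energy estimate for gradient flows \cite{brezis}, and weighted small-gain arguments were used for gradient tracking in \cite{diging}.
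\end{remark}

\subsection{Round-robin networks}
For $\Gamma_\varepsilon$, subtract the equilibrium from all variables. Then \eqref{alg} becomes
\begin{subequations}\label{lin}
\begin{align}
\dot{\bm x}&=-\delta(\bm x-\varepsilon\bm s),&\dot{\bm u}&=\alpha(\bm x-\bm u),\label{lin1}\\
\dot{\bm q}&=-\beta\Lap(t)\bm s,&\bm s&=\bm q+\bm u,\label{lin2}
\end{align}
\end{subequations}
with $\bm1^T\bm q=0$. The transfer function from $s_i$ to $u_i$ is
\begin{equation}\label{G}
G(p)=\frac{\varepsilon\alpha\delta}{(p+\alpha)(p+\delta)} .
\end{equation}
If $\bm x$ is bounded, so is $\bm u$. If $\bm u$ is bounded, so are $\bm q$ and $\bm s$, by Lemma~\ref{lem:mix} applied to $\dot{\bm q}=-\beta\Lap\bm q-\beta\Lap\bm u$. Hence any unbounded admissible solution proves divergence. By linearity, almost every admissible initial state then gives unbounded actions.

\begin{lemma}\label{lem:static}
For $0<\varepsilon<1$, system \eqref{lin} converges on every fixed connected undirected graph, for all $\delta,\alpha,\beta>0$.
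\end{lemma}
\begin{proof}
Diagonalize $\Lap$. An eigenvalue $\ell>0$ gives the characteristic equation $(p+\beta\ell)(p+\alpha)(p+\delta)=\varepsilon\alpha\delta p$. The consensus mode has $q=0$ and gives $(p+\alpha)(p+\delta)=\varepsilon\alpha\delta$. In both equations the left side has the strictly larger modulus when $\re p\ge0$.
\end{proof}

Now let $N=Md$ with $M\ge3$, and put $\eta=\pi/M$. For $c\in\mathbb Z$, let $\mathcal R_c$ be the undirected graph that joins distinct players $i,j$ when
\[
i+j\equiv c\pmod M .
\]
Its degrees are at most $d$, so it is a matching when $d=1$. The union $\mathcal R_c\cup\mathcal R_{c+1}$ is connected, because it leads from $j$ through $c-j$ to $j+1$, with labels read modulo $N$.

Define the real-linear map $E:\mathbb C\to\mathbb R^N$ by $E(z)_j=\re(ze^{-2\ii\eta j})$. It is injective, and $\bm1^TE(z)=0$. If $i+j\equiv c\pmod M$, then $E(z)_i=E(e^{2\ii\eta c}\bar z)_j$. The Laplacian $\Lap_c$ of $\mathcal R_c$ therefore satisfies
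\[
\Lap_cE(z)=d\,E(z-e^{2\ii\eta c}\bar z).
\]
Consequently, \eqref{lin} has admissible solutions $\bm x=E(x)$, $\bm u=E(u)$, $\bm q=E(q)$, $\bm s=E(s)$. The complex scalars obey \eqref{lin1} and $s=q+u$, and, while $\mathcal R_c$ is active,
\begin{equation}\label{plane}
\dot q=-\beta d\,(s-e^{2\ii\eta c}\bar s).
\end{equation}
Thus $\mathcal R_c$ pulls $s$ orthogonally toward the line $e^{\ii\eta c}\mathbb R$.

We next turn this line at a prescribed speed while respecting $T$ and $\tau$. Take $d=1$ and $h\in[2\tau,T/2]$, and put $\Omega=b\eta/h$. Choose $\omega\in(0,\Omega]$ such that $\rho=\omega h/\eta\in(0,1]$ is rational, and let
\[
c_k=k-2\lceil(1-\rho)k/2\rceil,\qquad k=0,1,\dots
\]
Then $|c_{k+1}-c_k|=1$ and $\rho k-2<c_k\le\rho k$. The \emph{schedule} $(h,\omega)$ uses $\mathcal R_{c_k}$ on $[kh,kh+\tau)$ and the empty graph on the rest of the slot $[kh,(k+1)h)$. It is periodic. It belongs to $\mathbb G(N,T,\tau)$, since each window of length $T$ contains the starts of two consecutive slots.

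Let $\vartheta(t)=\eta c_k$ in slot $k$, so that $|\vartheta(t)-\omega t|\le3\eta$. Let $\chi(t)$ be $1$ when a matching is active and $0$ otherwise. Then \eqref{plane} becomes
\begin{equation}\label{flux}
\dot q=-\ii e^{\ii\vartheta}\psi,\quad \psi=2\beta\chi\im(e^{-\ii\vartheta}s),\quad \dot s=\dot q+v,
\end{equation}
where $v=\dot u$. Define real functions $R,S,X,\zeta$ by
\begin{gather*}
R+\ii S=e^{-\ii\omega t}s,\qquad X=\re(e^{-\ii\omega t}q),\\
\zeta=\omega S+\psi\sin(\vartheta-\omega t).
\end{gather*}
Differentiation gives
\begin{equation}\label{RX}
\dot R=\re(e^{-\ii\omega t}v)+\zeta,\quad
\dot X=-\omega\im(e^{-\ii\omega t}u)+\zeta .
\end{equation}
The next lemma bounds the loss term $\zeta$, with constants that do not grow with $\beta\tau$.

\begin{lemma}\label{lem:drag}
Let $N\ge6$. Suppose that $s(0)$ is real and that $|s|\le K$ and $|v|\le\Omega K$ on $[0,t_1]$. Then, for $0\le t'\le t\le t_1$,
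\[
|S(t)|\le C\eta K,\qquad \int_{t'}^t|\zeta|\le C\eta\Omega K\,(t-t'+h).
\]
\end{lemma}
\begin{proof}
All times below are at most $t_1$. In slot $k$, the function $z=\im(e^{-\ii\vartheta}s)$ satisfies $\dot z=-2\beta\chi z+\im(e^{-\ii\vartheta}v)$, and $\psi=2\beta\chi z$. Variation of constants gives
\begin{equation}\label{slot}
\int\big|\psi-2\beta\chi e^{-2\beta(t-kh)}z(kh)\big|\,dt\le\int|v|\,dt\le b\eta K,
\end{equation}
where both integrals are over the slot. Put $S_k=S(kh)$ and $o_k=\eta c_k-\omega kh$. Then $|o_k|\le2\eta$, so $\cos o_k\ge1/2$ and $|z(kh)-S_k|\le2\eta K$. Integrating \eqref{flux} and using $\omega h\le b\eta$, we find on the closed slot
\begin{equation}\label{Sslot}
S(t)=S_k-\cos o_k\int_{kh}^t\psi+O(b\eta K).
\end{equation}
Let $b'=1-e^{-2\beta\tau}$, so that $b/2\le b'\le\min\{1,2b\}$. Equations \eqref{slot} and \eqref{Sslot} give $S_{k+1}=(1-b'\cos o_k)S_k+O(b\eta K)$. Hence
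\[
|S_{k+1}|\le(1-b/4)|S_k|+Cb\eta K .
\]
As $S_0=0$, we get $|S_k|\le C\eta K$ for all $k$. By \eqref{slot}, the integral of $|\psi|$ over each slot is then at most $Cb\eta K=C\Omega hK$. Now \eqref{Sslot} gives the first claim. The second follows from $\omega\le\Omega$ and $|\sin(\vartheta-\omega t)|\le3\eta$.
\end{proof}

\subsection{The onset of divergence}
\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Consider $\Gamma_\varepsilon$ with $0<\varepsilon\le1/2$. Let $T\ge4\tau$ and $a=\min\{\alpha,\delta\}$.
\begin{enumerate}[1)]
\item If $a<1/(22\varepsilon\Lambda)$, then \eqref{alg} converges on every network in $\mathbb G(N,T,\tau)$.
\item If $N\ge C_0/\varepsilon$ and
\begin{equation}\label{window}
\frac{C_0}{\varepsilon\Lambda}\le a\le\frac{\varepsilon}{C_0}\min\Big\{\beta,\frac1\tau\Big\},
\end{equation}
then \eqref{alg} diverges on a periodic network in $\mathbb G(N,T,\tau)$ whose graphs are undirected matchings, possibly empty.
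\end{enumerate}
\end{theorem}
\begin{proof}
For Part 1), the consensus mode is stable as in Lemma~\ref{lem:static}. The signal $P_1^\perp\bm v$ is the output of $pG(p)$ driven by $\bm y=P_1^\perp\bm s$. Take $\lambda=\min\{a/2,1/(9\Lambda)\}$. For $\re p\ge-\lambda$ we have $|p|\le|p+a|$, and hence $|pG(p)|\le2\varepsilon a$. Parseval's identity and causality give $\wn{P_1^\perp\bm v}\le2\varepsilon a\wn{\bm y}+c$. With the first inequality in \eqref{gains}, this bounds both norms uniformly in $t_1$. As before, $\bm y$ decays exponentially. So does $\bm s$, and then \eqref{lin1} shows that the whole state does.

We prove Part 2) in four steps. Let $\varrho\in(0,1)$ be a small absolute constant, and set $C_0=8\pi^2/\varrho^3$. No constant $C$ below depends on $\varrho$.

\emph{Step 1: The schedule and the solution.} Recall that $\eta=\pi/N\le\varrho$. Define $h$ by
\[
\frac bh=\max\Big\{\frac{4a}{\varrho\varepsilon},\frac{2b}T\Big\}.
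\]
The hypotheses imply that both terms of the maximum are at most $\min\{b/(2\tau),\varrho^3\varepsilon a/(4\eta^2)\}$. Hence $h\in[2\tau,T/2]$ and
\begin{equation}\label{par1}
a\eta\le\varrho\varepsilon\Omega/4,\qquad \eta\Omega\le\varrho^3\varepsilon a/4 .
\end{equation}
Choose $\omega$ between $\frac12\min\{\varrho a,\Omega\}$ and $\min\{\varrho a,\Omega\}$ with $\omega h/\eta$ rational, and use the schedule $(h,\omega)$. From now on let $\lambda=\varepsilon\omega^2/a$. Then \eqref{par1} gives
\begin{equation}\label{par2}
\eta\Omega\le\varrho\lambda,\qquad\lambda\le\omega\le\varrho a,\qquad\lambda h\le\Omega h\le\varrho .
\end{equation}

For $t\le0$, prescribe
\[
s=e^{\ii\omega t},\quad x=\frac{\varepsilon\delta s}{\ii\omega+\delta},\quad u=G(\ii\omega)s,\quad q=s-u .
\]
For $t\ge0$, continue by \eqref{lin1} and \eqref{flux}. On $t\le0$ we have $R=1$ and $S=0$, and $X$ is a constant not less than $1/2$. Equations \eqref{lin1} hold on the whole real line, so $u=g*s$, where $g\ge0$ is the impulse response of $G$. Its moments satisfy
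\[
\int_0^\infty g=\varepsilon,\quad\int_0^\infty rg\le\frac{2\varepsilon}a,\quad\int_0^\infty r^2g\le\frac{6\varepsilon}{a^2}.
\]
Moreover, $g(0)=0$ and $g'=\max\{\alpha,\delta\}(\varepsilon ae^{-ar}-g)$. So $g$ increases up to a point $r_*$ with $g(r_*)=\varepsilon ae^{-ar_*}$, and decreases afterwards. It follows that
\begin{equation}\label{gprime}
\begin{aligned}
\textstyle\int_0^\infty|g'|&=2g(r_*)\le a,\\
\textstyle\int_0^\infty r|g'|&\le\varepsilon+2r_*g(r_*)\le(1+2/e)\varepsilon\le7/8 .
\end{aligned}
\end{equation}

\emph{Step 2: The estimate follows the turning line.} Fix $t_1\ge0$ and put
\[
m=\sup_{t\le t_1}|s|,\qquad m_v=\sup_{t\le t_1}|v|,\qquad K=m+m_v/\Omega .
\]
Lemma~\ref{lem:drag} applies with this $K$. Use it together with the first equation of \eqref{RX} and $\omega m+m_v\le\Omega K$. For $t\le t_1$ and $r\ge0$ this gives
\[
|s(t-r)-s(t)|\le(1+C\eta)\Omega Kr+C\eta K .
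\]
Since $v(t)=\int_0^\infty g'(r)(s(t-r)-s(t))\,dr$, inequalities \eqref{gprime} and \eqref{par1} yield
\[
m_v\le(7/8+C\varrho)(\Omega m+m_v).
\]
For small $\varrho$ we conclude that $K\le16m$. Lemma~\ref{lem:drag} and \eqref{par2} now give
\begin{equation}\label{small}
|S|\le C\eta m,\qquad\int_{t'}^t|\zeta|\le C\varrho\lambda m\,(t-t'+h).
\end{equation}

\emph{Step 3: Reduction to a scalar equation.} Substitute $u=g*s$ into the second equation of \eqref{RX}. On $[0,t_1]$ we obtain
\begin{equation}\label{Xdot}
\dot X=\omega\int_0^\infty g(r)\sin(\omega r)R(t-r)\,dr+\zeta_1 .
\end{equation}
Here $\zeta_1$ obeys the same bound as $\zeta$ in \eqref{small}, because the term containing $S$ is at most $C\eta\omega m\le C\varrho\lambda m$. The first term in \eqref{Xdot} has modulus at most $2\lambda m$. Hence, for $t\le t_1$ and $r\ge0$,
\begin{equation}\label{slow}
|X(t-r)-X(t)|\le C(\lambda r+\varrho)m .
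\end{equation}
The identity $s=q+g*s$ and $\omega\le\varrho a$ give $R=X+g*R+O(\varrho m)$. By \eqref{slow}, $g*X=\varepsilon X+O(\varrho m)$. Thus $W=R-X/(1-\varepsilon)$ satisfies $W=g*W+O(\varrho m)$ on $(-\infty,t_1]$. Since $\int g\le1/2$,
\begin{equation}\label{RisX}
R=X/(1-\varepsilon)+O(\varrho m)\quad\text{on }(-\infty,t_1].
\end{equation}
Insert \eqref{RisX} and \eqref{slow} into \eqref{Xdot}. The resulting error is at most $Cm\omega^2\int_0^\infty rg(r)(\lambda r+\varrho)\,dr\le C\varrho\lambda m$. Therefore
\begin{equation}\label{scalar}
\dot X=\lambda_1X+\zeta_2\quad\text{on }[0,t_1],
\end{equation}
where $\zeta_2$ again obeys the bound in \eqref{small}, and
\[
\lambda_1=\frac{-\omega\im G(\ii\omega)}{1-\varepsilon}
=\frac{\varepsilon\omega^2(1/\alpha+1/\delta)}{(1-\varepsilon)(1+\frac{\omega^2}{\alpha^2})(1+\frac{\omega^2}{\delta^2})} .
\]
In particular, $\lambda_1\ge\lambda/4$.

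\emph{Step 4: Growth.} Let $X^*(t)=\sup_{t'\le t}|X(t')|$. By \eqref{small} and \eqref{RisX}, $m\le2X^*(t_1)+C\varrho m$. So $m\le4X^*(t_1)$ for small $\varrho$.

Suppose that $0<X^*(t_0)\le2X(t_0)$, which is true at $t_0=0$. Apply the preceding steps with $t_1=t_0+(\ln4)/\lambda_1$. For small $\varrho$, equation \eqref{scalar} gives on $[t_0,t_1]$
\[
|X(t)-e^{\lambda_1(t-t_0)}X(t_0)|\le C\varrho X^*(t_1)\le X^*(t_1)/5 .
\]
It follows that $X^*(t_1)\le5X(t_0)$, and then that $X(t_1)\ge3X(t_0)$. Hence the supposition holds again at $t_1$. By induction, $X$ at least triples over each successive interval of length $(\ln4)/\lambda_1$, and the solution is unbounded.
\end{proof}

We can now identify the best threshold in \cite[Theorem~1]{liu}. Fix $n,N,T,\tau,\alpha,\beta,\mu,\hat\theta,l$. Let $\delta^*$ be the supremum of those $\bar\delta$ for which \eqref{alg} converges for all $\delta\in(0,\bar\delta)$, all games satisfying Assumption~\ref{as:game}, and all networks in $\mathbb G(N,T,\tau)$.

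\begin{corollary}\label{cor}
If $\min\{N,\alpha\Lambda\}\ge2C_0/\min\{1,\kappa\}$, then
\[
\frac1{88(1+\kappa)}\le\delta^*\cdot\frac{\hat\theta l\,N^2T}{\min\{1,\beta\tau\}}\le C_0 .
\]
The same bounds hold if only quadratic potential games and undirected networks are allowed.
\end{corollary}
\begin{proof}
Since $1/\alpha\le\Lambda$, the left inequality follows from Theorem~\ref{thm:suff}.

For the right one, let $\kappa'=\min\{1,\kappa\}$ and $\varepsilon=\kappa'/(1+\kappa')\in[\kappa'/2,1/2]$. Take $\phi_i(x_i)=lx_i$ and
\[
\bar f_i(x_i,s)=\frac{\hat\theta lN}{2\varepsilon(N-\varepsilon)}\|x_i-\varepsilon s/l\|^2 .
\]
Then $J_i=(\hat\theta l/\varepsilon)x_i-\hat\theta s_i$, and $F$ is strongly monotone with constant $\hat\theta l/\kappa'\ge\mu$. In the variables $l\bm x,\bm u,\bm q$, each of the $n$ coordinates obeys \eqref{lin} with gradient gain $\delta\hat\theta l/\varepsilon$. At $\delta=C_0/(\hat\theta l\Lambda)$ this gain equals $C_0/(\varepsilon\Lambda)\le\alpha$. It satisfies \eqref{window} because $N\ge C_0/\varepsilon$ and $T\ge\tau$. Theorem~\ref{thm:main} gives divergence.
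\end{proof}

\begin{remark}
For $\kappa\le1$, Corollary~\ref{cor} determines $\delta^*$ up to an absolute factor. Under its hypothesis, no refinement of the analysis in \cite{liu} can remove the factor $N^2T$. Raising $\alpha$, or raising $\beta$ beyond $1/\tau$, cannot compensate for it. By Lemma~\ref{lem:static}, the example shows no sign of this limit on any fixed connected undirected graph.
\end{remark}

\subsection{Gains that work for every number of players}
The interval \eqref{window} also has an upper end, which suggests that large gains may be safe. To locate the boundary exactly, we first prove an instability criterion for general linear players.

\begin{lemma}\label{lem:rot}
Consider \eqref{lin2} with $u_i$ produced from $s_i$ by a real linear time-invariant system that has a Hurwitz state matrix and a strictly proper transfer function $G$. Let this system be the same for all $i$ and $N$. Suppose that, for some integer $d\ge1$ and some $\omega>0$,
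\begin{equation}\label{circle}
\omega|1-G(\ii\omega)|^2+2\beta d\im G(\ii\omega)<0 .
\end{equation}
Let $T>0$. Then for every sufficiently large multiple $N$ of $d$ there are $\tau>0$ and a periodic undirected network in $\mathbb G(N,T,\tau)$, of degree at most $d$, on which $\bm u$ is unbounded along some solution with $\bm1^T\bm q=0$.
\end{lemma}
\begin{proof}
Put $Y(p)=p(1-G(p))$. Condition \eqref{circle} says that $|Y(\ii\omega)+\beta d|<\beta d$. Since $|Y(\lambda+\ii\omega)|\to\infty$ as $\lambda\to\infty$, there is $p=\lambda+\ii\omega$ with $\lambda>0$ and $|Y(p)+\beta d|=\beta d$. Choose $z\neq0$ with $\bar z/z=1+Y(p)/(\beta d)$. Then $s=ze^{pt}$, $u=G(p)s$ and $q=s-u$ satisfy
\[
\dot q=-\beta d\,(s-e^{2\ii\omega t}\bar s).
\]
Together with the realization of $G$, this is a real-linear system of period $\pi/\omega$. The solution just found shows that its monodromy matrix has the eigenvalue $-e^{\lambda\pi/\omega}$.

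Now let $N=Md$ and use the graph $\mathcal R_{c(t)}$ with $c(t)=\lfloor\omega t/\eta\rfloor$. This network has period $\pi/\omega$ and dwell time $\tau=\eta/\omega$. It lies in $\mathbb G(N,T,\tau)$ for large $M$. The reduced system given by \eqref{plane} has a dimension independent of $M$, and $e^{2\ii\eta c(t)}\to e^{2\ii\omega t}$ uniformly as $M\to\infty$. Its monodromy matrix therefore has spectral radius greater than $1$ for large $M$, so some solution is unbounded. A bounded $\bm u$ would make $\bm q$ and $\bm s$ bounded by Lemma~\ref{lem:mix}, and hence the whole state.
\end{proof}

\begin{theorem}\label{thm:exact}
Fix a nonzero $\varepsilon<1$, an integer $d\ge1$ and gains $\delta,\alpha,\beta>0$. Algorithm \eqref{alg} converges for $\Gamma_\varepsilon$, for every $N$, on every network of degree at most $d$ satisfying Assumption~\ref{as:net} with some $T$ and $\tau$, if and only if
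\begin{equation}\label{exact}
2\varepsilon\beta d\Big(\frac1\alpha+\frac1\delta\Big)\le(1-\varepsilon)^2 .
\end{equation}
If \eqref{exact} fails, then for every $T>0$ the algorithm diverges on a periodic undirected network of degree at most $d$ in $\mathbb G(N,T,\tau)$, for some $N$ and $\tau$.
\end{theorem}
\begin{proof}
For the function \eqref{G}, the left side of \eqref{circle} divided by $\omega$ tends to $(1-\varepsilon)^2-2\varepsilon\beta d(1/\alpha+1/\delta)$ as $\omega\to0$. So Lemma~\ref{lem:rot} gives divergence when \eqref{exact} fails.

Assume \eqref{exact}, and put $\bm w=\dot{\bm q}=-\beta\Lap\bm s$. The Cauchy--Schwarz inequality at each node and balance give $\|\Lap\bm s\|^2\le2d\,\bm s^T\Lap\bm s$, that is,
\begin{equation}\label{sector}
2\bm s^T\bm w\le-\|\bm w\|^2/(\beta d).
\end{equation}
By \eqref{lin1},
\begin{equation}\label{second}
\ddot{\bm u}+(\alpha+\delta)\dot{\bm u}+\alpha\delta\bm u=\varepsilon\alpha\delta\bm s .
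\end{equation}
We construct a positive definite quadratic form $V$ of the state with two properties. First, $V$ is nonincreasing. Second, suppose that $V$ is constant along an admissible solution on an interval in which the graphs active for positive time have a connected union. Then the solution is zero.

\emph{Case $\varepsilon<0$.} Take $V=|\varepsilon|\|\bm s\|^2+\|\bm u\|^2+\|\bm v\|^2/(\alpha\delta)$. Since $\dot{\bm s}=\bm v+\bm w$,
\[
\dot V=-2|\varepsilon|\beta\,\bm s^T\Lap\bm s-2(1/\alpha+1/\delta)\|\bm v\|^2\le0 .
\]
If $V$ is constant, then $\bm v=0$, so $\bm u=\varepsilon\bm s$ is constant by \eqref{second}. Also $\bm s^T\Lap\bm s=0$, so all the $s_i$ are equal. As $(1-\varepsilon)\bm s=\bm q$ has zero sum, the solution is zero.

\emph{Case $0<\varepsilon<1$.} Factor
\[
p^2+(\alpha+\delta)p+(1-\varepsilon)\alpha\delta=(p+r_1)(p+r_2).
\]
The numbers $r_1,r_2$ are real and positive. Put $\gamma=\varepsilon/(1-\varepsilon)$ and $D=1/r_1+1/r_2$. Then \eqref{exact} reads $2\gamma D\beta d\le1$. Let $\bm\xi_2=\bm v/\gamma$ and $\bm\xi_1=\bm\xi_2+\dot{\bm\xi}_2/r_2$. From \eqref{second} we obtain
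\begin{gather*}
(1+\gamma)\bm q=\bm s+\gamma(\bm\xi_1/r_1+\bm\xi_2/r_2),\\
\dot{\bm\xi}_1=r_1(\bm w-\bm\xi_1),\qquad\dot{\bm\xi}_2=r_2(\bm\xi_1-\bm\xi_2),
\end{gather*}
and $(\bm q,\bm\xi_1,\bm\xi_2)$ is a system of linear coordinates. Take
\[
V=(1+\gamma)\|\bm q\|^2+\frac{\gamma D}{r_1}\|\bm\xi_1\|^2+\frac{\gamma}{r_2^2}\|\bm\xi_2\|^2 .
\]
We use $2\bm w^T\bm\xi_k\le\|\bm w\|^2+\|\bm\xi_k\|^2$ for $k=1,2$, together with
\begin{align*}
2\bm\xi_1^T(\bm w-\bm\xi_1)&=\|\bm w\|^2-\|\bm\xi_1\|^2-\|\bm w-\bm\xi_1\|^2,\\
2\bm\xi_2^T(\bm\xi_1-\bm\xi_2)&\le\|\bm\xi_1\|^2-\|\bm\xi_2\|^2 .
\end{align*}
These relations and \eqref{sector} give
\begin{align*}
\dot V&\le2\bm s^T\bm w+2\gamma D\|\bm w\|^2-\gamma D\|\bm w-\bm\xi_1\|^2\\
&\le-\gamma D\|\bm w-\bm\xi_1\|^2 .
\end{align*}
If $V$ is constant, then $\bm w=\bm\xi_1$ is constant. So $\bm q$ is affine in $t$ with slope $\bm\xi_1$, and $\bm\xi_2=\bm\xi_1+e^{-r_2t}\bm c$ for some $\bm c$. The coefficients of $t^2$ and $e^{-2r_2t}$ in $V$ must vanish, whence $\bm w=\bm\xi_1=\bm\xi_2=0$. Then $\bm s=(1+\gamma)\bm q$ is constant, has zero sum and satisfies $\Lap\bm s=0$. The solution is again zero.

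Finally, fix $N,T,\tau$. Consider the step functions from $[0,2T]$ to the balanced Laplacians of degree at most $d$ that have at most $2T/\tau+1$ jumps and the connectivity property of Remark~\ref{rem:window}. They form a compact set in $L^1$, on which the transition matrix is continuous. For each of them, every admissible solution with $V(0)=1$ has $V(2T)<1$. By compactness, $V$ contracts by a fixed factor over every interval of length $2T$. This proves exponential convergence.
\end{proof}

\begin{remark}
Take $\varepsilon=1/2$ and $\alpha=\beta=d=1$. Then \eqref{exact} fails for every $\delta>0$, so each gradient gain is defeated by some sequence of matchings. This is consistent with \cite{liu}, whose threshold depends on the network.

For $0<\varepsilon\le1/2$ and $d=1$, condition \eqref{exact} holds when $\min\{\alpha,\delta\}\ge16\varepsilon\beta$. So if $\beta\tau\le1$, both ends of \eqref{window} are optimal for matchings up to absolute factors.
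\end{remark}

\begin{remark}
The sufficiency in Theorem~\ref{thm:exact} is a circle-criterion argument \cite{khalil}; see \cite{gadjov} for passivity methods in NE seeking. Destabilizing a linear system by rotating its coefficients goes back to \cite{markus}. For $d=1$, the equation $|Y(p)+\beta|=\beta$ also describes a long fixed \emph{directed} ring, whose poor stability margins are known from \cite{fax}. Lemma~\ref{lem:rot} shows that undirected switching reproduces this behavior. For this reason the threshold \eqref{exact} is the same for undirected and for balanced networks.
\end{remark}

One might try to avoid the instability by adding momentum to the gradient law or by redesigning the filter. Our last result rules out such linear repairs when the degree is not bounded in advance.

\begin{theorem}\label{thm:any}
Let $0<\varepsilon<1$. Keep \eqref{lin2}, and replace \eqref{lin1} by $x_i=G_1(p)s_i$ and $u_i=G_2(p)x_i$. Here $G_1$ and $G_2$ are real linear time-invariant systems with Hurwitz state matrices, the same for all $i$ and $N$, and $G_1$ is strictly proper. Assume that the steady-state gains are unchanged: $G_1(0)=\varepsilon$ and $G_2(0)=1$. Then for all $\beta,T>0$ there are $N$, $\tau$ and a periodic undirected network in $\mathbb G(N,T,\tau)$ on which the modified algorithm diverges.
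\end{theorem}
\begin{proof}
Let $g$ be the impulse response of $G=G_2G_1$. It is integrable, and $-\im G(\ii\omega)=\int_0^\infty g(r)\sin(\omega r)\,dr$. The integrals $\int_0^A\omega^{-1}\sin(\omega r)\,d\omega$ are uniformly bounded and tend to $\pi/2$ as $A\to\infty$, for each $r>0$. We thus obtain the Kramers--Kronig identity
\[
\int_0^\infty\frac{\im G(\ii\omega)}{\omega}\,d\omega=-\frac\pi2G(0)=-\frac{\pi\varepsilon}2 .
\]
Hence $\im G(\ii\omega)<0$ for some $\omega>0$, and \eqref{circle} holds for large $d$. By Lemma~\ref{lem:rot}, $\bm u$ is unbounded on a suitable network. Since $G_2$ is stable, $\bm x$ is unbounded too.
\end{proof}

The case $G_2=1$ corresponds to restoring the derivative term of \cite{kia}, which \cite{liu} omits.

\section{Conclusion}\label{sec:con}
For large networks, the small-gain threshold in \cite{liu} must scale as $\min\{1,\beta\tau\}/(N^2T)$, and this scaling suffices. It is already forced by undirected matchings and by a scalar potential game with arbitrarily weak coupling, although that game allows all gains on every fixed connected undirected graph. For the same game, inequality \eqref{exact} describes exactly the gains that are safe at all sizes under a degree bound. Corollary~\ref{cor} leaves a gap of order $\kappa$ for strongly coupled games, and our lower bounds do not address nonlinear or adaptive trackers.

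\end{document}
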